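\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prox}[1]{\mathrm{prox}_{#1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\er}[1]{[\ref{#1}]}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Sharp Error Rates for the Hamilton-Jacobi Proximal without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HJ-Prox estimates the proximal of a function $f$ by a weighted Gaussian average with smoothing parameter $\delta$. Its worst-case error is known to have order $\sqrt\delta$ when $f$ is $\rho$-weakly convex and the time satisfies $t<1/\rho$. We determine the error when both restrictions are dropped. Averaged over inputs in $\bbR^n$, the worst-case squared error is asymptotic to $\frac{n(n+1)}{2}\,t\delta\ln\frac1\delta$ for Lipschitz functions. It is asymptotic to $\frac{n}{2}\frac{tL}{1+tL}\,t\delta\ln\frac1\delta$ for $L$-smooth functions with a given gradient bound and $tL>1$. Both upper bounds come from one local estimate, whose constant is optimal in every dimension and for every smoothness exponent in $(0,2]$. We also find the worst-case order in each $L^q$ norm, $1\le q<\infty$, and give an explicit rate at almost every input.
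\end{abstract}

\begin{quote}\small
\textbf{Significance Statement.} Global optimization methods apply HJ-Prox to nonconvex objectives at large times, where the true proximal is discontinuous. We identify the worst-case bias of the formula in this regime, including its leading constant.
\end{quote}

Proximal steps are useful well beyond convex optimization. With a large time parameter, one step can leave a poor local minimum for a distant and deeper valley. Such steps rarely have closed forms. Osher, Heaton, and Wu Fung \cite{OHF} proposed to estimate them from function values by a formula called HJ-Prox. Their main theorem says that the formula converges to the proximal as $\delta\to0^+$, provided $f$ is $\rho$-weakly convex, $t<1/\rho$, $f$ is Lipschitz or smooth, and the Moreau envelope is nonnegative at the input. The worst-case error for $t<1/\rho$ is now known exactly \cite{MPV,CPV}. In that range, however, the proximal subproblem is strongly convex and has just one valley. Methods for global optimization \cite{HFO,Zhang,LMV} operate outside it.

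This paper treats Lipschitz and smooth functions with \emph{no convexity assumption and no smallness assumption on $t$}. Uniform convergence is then impossible, since HJ-Prox is continuous and the proximal may jump. We therefore bound the error in mean square and at almost every input. The mean-square error carries an unavoidable logarithm, and we find the best constant in front of it. For Lipschitz functions this constant grows like $n^2$, in contrast with the factor $n$ in the convex theory. For $L$-smooth functions the logarithm is absent when $t<1/L$ and present in the worst case for every $t>1/L$. Our pointwise bound contains the theorem of \cite{OHF} as a special case.

\section*{Proximal Operators and Moreau Envelopes}

Let $f\colon\bbR^n\to\bbR$ be continuous and fix $t>0$. Put
\begin{equation}
\phi_x(y)\triangleq f(y)+\frac{\|y-x\|^2}{2t},\qquad
u(x)\triangleq\min_y\phi_x(y),\qquad
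\prox{tf}(x)\triangleq\argmin_y\phi_x(y).
\end{equation}
We call $t$ \emph{admissible} if $f+\|\cdot\|^2/(2T)$ is bounded below for some $T>t$. Every $t$ is admissible when $f$ is Lipschitz or bounded below, and every $t<1/\rho$ is admissible when $f$ is $\rho$-weakly convex (that is, when $f+\frac\rho2\|\cdot\|^2$ is convex). For admissible $t$ the minimum is attained, and
\begin{equation}
\psi(x)\triangleq\tfrac12\|x\|^2-tu(x)=\max_y\ x\cdot y-g(y),\qquad\text{where } g\triangleq tf+\tfrac12\|\cdot\|^2,
\end{equation}
is a finite convex function with $\prox{tf}(x)\subseteq\partial\psi(x)$. Thus the proximal is monotone, locally bounded, and single-valued almost everywhere. We write $\xi^\star(x)$ for any selection of it, so that $\xi^\star=\nabla\psi$ almost everywhere.

\section*{Hamilton-Jacobi Connection}

By the Cole-Hopf formula \cite{Evans}, the equation $u^\delta_t+\frac12\|\nabla u^\delta\|^2=\frac\delta2\Delta u^\delta$ with initial data $f$ has the solution
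\begin{equation}
u^\delta(x)\triangleq-\delta\ln\bbE_{y\sim\sN(x,t\delta I)}\big[e^{-f(y)/\delta}\big]
\end{equation}
at time $t$. HJ-Prox and its error are
\begin{equation}
\xi^\delta(x)\triangleq\frac{\bbE_{y\sim\sN(x,t\delta I)}\big[y\,e^{-f(y)/\delta}\big]}{\bbE_{y\sim\sN(x,t\delta I)}\big[e^{-f(y)/\delta}\big]}=x-t\nabla u^\delta(x),
\qquad E_\delta(x)\triangleq\|\xi^\delta(x)-\xi^\star(x)\|.
\end{equation}
Since $E_\delta=t\|\nabla u^\delta-\nabla u\|$ almost everywhere, our results are also vanishing viscosity rates for gradients. Jumps of the proximal are shocks of $\nabla u$.

\section*{Shocks and Well Volumes}

The following heuristic explains the constants. Near a shock, two wells of $\phi_x$ compete. The proximal chooses the deeper well, whereas HJ-Prox also takes their volumes at height $\delta$ into account. If the volumes differ by a factor $\delta^{c}$, then HJ-Prox prefers the wider well until its depth is worse by $c\,\delta\ln(1/\delta)$. This produces a thin layer of inputs on which the error is as large as the jump.

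If $f$ has smoothness exponent $\alpha$, no well has volume much below $\delta^{n/\alpha}$. A well can have volume of order one, but not along a whole shock surface when $n\geq 2$. There it can be flat in only one direction, which gives volume $\delta^{(n-1)/2}$. This suggests the exponent
\begin{equation}
c_\alpha\triangleq\frac n\alpha-\frac{n-1}{2}.
\end{equation}

\section*{Convergence Analysis}

One condition covers both function classes of \cite{OHF}.

\begin{definition}[Semiconcave]
For $\alpha\in(0,2]$ and $L>0$, a continuous function $f$ is $(\alpha,L)$-semiconcave if
\begin{equation}
f(y+z)+f(y-z)-2f(y)\le\frac{2L}{\alpha}\|z\|^\alpha,\quad\text{for all }y,z\in\bbR^n.
\end{equation}
\end{definition}

An $L$-Lipschitz function satisfies this with $\alpha=1$. An $L$-smooth function (one with $L$-Lipschitz gradient) satisfies it with $\alpha=2$. H\"older functions and functions with H\"older gradient give the other exponents.

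\begin{definition}[Weight]
A weight is a compactly supported Lipschitz probability density $w$ on $\bbR^n$ for which $I_w\triangleq\int_{\{w>0\}}\|\nabla w\|^2/w$ is finite.
\end{definition}

Set $\lambda\triangleq1/(1+tL)$ if $\alpha=2$, and $\lambda\triangleq0$ otherwise. Define
\begin{equation}
m\triangleq n(1-\lambda)+\int(x-\xi^\star(x))\cdot\nabla w(x)\dd x,
\qquad
\Lambda_\delta\triangleq\frac n\alpha\Big[1+\ln\Big(1+tL\,(nt\delta)^{\frac\alpha2-1}\Big)\Big].
\label{eq:m}
\end{equation}
The number $m+n\lambda$ is the $w$-average of the divergence of the proximal, jumps included. If $f$ is $G$-Lipschitz, then $|m-n(1-\lambda)|\le tG\sqrt{I_w}$, so $m\approx n(1-\lambda)$ for widely spread weights. Our main theorem is the following.

\def\mainresult{Let $n\ge1$, $\alpha\in(0,2]$, $L>0$, $t>0$, and let $w$ be a weight.
\begin{itemize}
\item[(a)] If $f$ is $(\alpha,L)$-semiconcave and $t$ is admissible, then, as $\delta\to0^+$,
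\[
\int E_\delta^2\,w\dd x\le c_\alpha\, m\,t\delta\ln\frac1\delta+O(\delta).
\]
\item[(b)] The constant is optimal. Assume $tL>1$ if $\alpha=2$. For each $\varepsilon>0$ there is a periodic $(\alpha,L)$-semiconcave $f$ with $|m-n(1-\lambda)|\le\varepsilon$ and
\[
\liminf_{\delta\to0^+}\frac{\int E_\delta^2\,w\dd x}{t\delta\ln(1/\delta)}\ge c_\alpha\, n(1-\lambda)-\varepsilon.
\]
If $\alpha=1$, then $f$ can be taken $L$-Lipschitz. If $\alpha=2$, it can be taken $L$-smooth and $\varepsilon$-Lipschitz.
\end{itemize}}

\begin{theorem}[Sharp Proximal Approximation]\label{thm:main}
\mainresult
\end{theorem}

Lemma \ref{lem:energy} gives an explicit version of (a) for every $\delta>0$. For individual inputs, let $\theta(x)$ be the largest $\theta\in[0,1]$ such that
\begin{equation}
\phi_x(y)-u(x)\ge\frac{\theta}{2t}\|y-\xi^\star(x)\|^2,\quad\text{for all }y\in\bbR^n.
\end{equation}

\begin{theorem}[Pointwise Rate]\label{thm:point}
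Let $f$ be $(\alpha,L)$-semiconcave and let $t$ be admissible. Then $\theta(x)>0$ for almost every $x$. At each such $x$ the proximal is unique and
\begin{equation}
E_\delta(x)^2\le\frac{t\delta}{\theta(x)}\Big(4\Lambda_\delta+2n\ln\frac{2}{\theta(x)}\Big),\quad\text{for all }\delta>0.
\label{eq:point}
\end{equation}
If $f$ is also $G$-Lipschitz and $s\in(0,\frac12]$, then $\theta<s$ on at most a fraction $ns(1+2tG/R)$ of the ball $\sB(0,R)$.
\end{theorem}

\begin{remark}[Weakly Convex Case]
If $f$ is $\rho$-weakly convex and $t<1/\rho$, then $\theta\ge1-t\rho$ everywhere. As $\delta\Lambda_\delta\to0$, Theorem \ref{thm:point} contains \cite[Theorem 1]{OHF}. In this special case the bound of \cite{CPV} is better than \er{eq:point}.
\end{remark}

To compare whole function classes without choosing a weight, define
\begin{equation}
\sE_q(f,\delta)\triangleq\limsup_{R\to\infty}\Big(\frac{1}{|\sB(0,R)|}\int_{\sB(0,R)}E_\delta^q\dd x\Big)^{1/q}.
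\end{equation}

\begin{corollary}[Worst-Case Error]\label{cor:worst}
Fix $n\geq1$ and $t,L,G>0$. Let $\sF_1$ be the class of $L$-Lipschitz functions. When $tL>1$, let $\sF_2$ be the class of functions that are $L$-smooth and $G$-Lipschitz. Then
\begin{equation}
\lim_{\delta\to0^+}\sup_{f\in\sF_1}\frac{\sE_2(f,\delta)^2}{t\delta\ln(1/\delta)}=\frac{n(n+1)}{2},
\qquad
\lim_{\delta\to0^+}\sup_{f\in\sF_2}\frac{\sE_2(f,\delta)^2}{t\delta\ln(1/\delta)}=\frac n2\cdot\frac{tL}{1+tL}.
\label{eq:exact}
\end{equation}
Moreover, for small $\delta$, the supremum of $\sE_q(f,\delta)$ over each class lies between two positive constant multiples of the entry below.
\[
\begin{array}{c|cc}
 & 1\le q<2 & 2\le q<\infty\\\hline
\sF_1 & (\delta\ln(1/\delta))^{1/2} & (\delta\ln(1/\delta))^{1/q}\\
\sF_2 & \delta^{1/2} & (\delta\ln(1/\delta))^{1/q}
\end{array}
\]
\end{corollary}

\begin{remark}[Threshold in Time]
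An $L$-smooth function is $L$-weakly convex, so \cite{MPV} gives $E_\delta^2\le nt\delta/(1-tL)$ for $tL<1$. By \er{eq:exact}, no $O(\delta)$ bound holds for any $tL>1$, even on average. We do not settle the case $tL=1$.
\end{remark}

\section*{Related Works}

For convex $f$, the bound $E_\delta\le\sqrt{nt\delta}$ goes back to Darbon and Langlois \cite{DL}; see also \cite{DCF}. Morales, P\'erez-Aros, and Vilches \cite{MPV} proved $E_\delta\le\sqrt{nt\delta/(1-t\rho)}$ for weakly convex $f$. Contador, P\'erez-Aros, and Vilches \cite{CPV} replaced $\sqrt n$ by the optimal constant $\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$. Their method needs $\phi_x$ to increase along rays from its minimizer, which excludes competing wells. For nonconvex $f$, convergence without a rate is known wherever the proximal is unique \cite{TFHO,Zhang}, and \cite{Zhang} gives a rate at smooth nondegenerate minimizers. Algorithms with fixed $\delta$ are studied in \cite{Naldi}.

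The closest PDE result is due to Chaintron and Daudin \cite{CD}, who proved that $\|u^\delta-u\|_\infty=O(\delta\ln\frac1\delta)$ for Lipschitz $f$ and that this order is optimal. Passing from values to gradients of semiconcave functions by interpolation or integration by parts is standard \cite{CGM,CCM}. Together these already give the \emph{order} of the upper bound in Theorem \ref{thm:main}(a) for Lipschitz $f$, and we do not claim that order as new. The optimal constant and the matching lower bounds are, to our knowledge, new. Using only the pointwise range of $u^\delta-u$ leads to $n/\alpha$ in place of $c_\alpha$, which is $n$ times too large for smooth $f$.

In one dimension, $L^1$ rates of order $\delta\ln\frac1\delta$ are known for piecewise smooth solutions of convex conservation laws \cite{TT,Wang}. Bounds of the same order appear in entropic optimal transport \cite{CPT}. Our proofs use the maximum entropy property of Gaussians \cite{CT}. The volume argument in Theorem \ref{thm:point} is the familiar one for interpolations of monotone maps \cite{McCann}, and positivity of $\theta$ almost everywhere also follows from Alexandrov's theorem.

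\section*{Worst-Case Examples}

Three constructions, given in full in the appendix, provide the logarithmic lower bounds.
\begin{itemize}
\item For $\alpha<2$, narrow and wide wells alternate on a checkerboard. Taking a convex envelope flattens each wide well toward all $2n$ of its neighbors at once, so almost the whole shock set is displaced by the largest possible amount.
\item For $\alpha=2$, a one-dimensional function sets a quadratic well against a flat one. Summing over coordinates gives the example in $\bbR^n$.
\item For Lipschitz functions and $q<2$, wells are spaced about $\sqrt{t\delta\ln(1/\delta)}$ apart. The layers then fill a fixed fraction of space.
\end{itemize}
In the first two constructions, a single function works for all small $\delta$.

\section*{Conclusion}

Weak convexity and small times are not needed for quantitative convergence of HJ-Prox. Dropping them costs one logarithm in mean square and, for Lipschitz functions, one more power of the dimension in the leading constant. Both costs are attained. All results concern the exact expectations in the formula, with $n$ fixed as $\delta\to0^+$. The error from finite sampling is a separate question.

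\appendix
\section*{Proofs}

Let $\sigma_x$ be the probability density proportional to $e^{-\phi_x/\delta}$, whose mean is $\xi^\delta(x)$. Define
\begin{equation}
D(x,y)\triangleq\phi_x(y)-u(x)\ge0,\qquad
\ell(x)\triangleq\frac{u(x)-u^\delta(x)}{\delta}=\ln\Big[(2\pi t\delta)^{-n/2}\int e^{-D(x,y)/\delta}\dd y\Big],
\end{equation}
and
\begin{equation}
\psi^\delta(x)\triangleq\tfrac12\|x\|^2-tu^\delta(x)=t\delta\ln\Big[(2\pi t\delta)^{-n/2}\int e^{(x\cdot y-g(y))/(t\delta)}\dd y\Big].
\label{eq:psidelta}
\end{equation}
Admissibility gives $g\ge\frac{a_0}2\|\cdot\|^2-C$ with $a_0=1-t/T>0$. We may thus differentiate under the integral to get
\begin{equation}
\nabla\psi^\delta=\xi^\delta,\qquad \nabla\xi^\delta=\frac{\Cov(\sigma_x)}{t\delta}\succ0,\qquad \nabla\ell=\frac{\xi^\delta-\xi^\star}{t\delta}\ \text{ a.e.}
\label{eq:derivs}
\end{equation}
In particular, $\xi^\delta$ is smooth and injective, and $\ell$ is locally Lipschitz. The letters $C,c_0,c_1$ denote positive constants that do not depend on $\delta$.

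\begin{lemma}\label{lem:basic}
Let $f$ be $(\alpha,L)$-semiconcave and let $t$ be admissible. Then $\psi-\frac\lambda2\|\cdot\|^2$ and $\psi^\delta-\frac\lambda2\|\cdot\|^2$ are convex, and
\begin{equation}
-\Lambda_\delta\le\ell(x)\le\frac n2+\frac12\ln\det\nabla\xi^\delta(x)-\frac1\delta\,\bbE_{y\sim\sigma_x}[D(x,y)],\quad\text{for all }x.
\label{eq:ell}
\end{equation}
Moreover, $\xi^\delta$ is bounded on compact sets, uniformly for $\delta\in(0,1]$.
\end{lemma}

\begin{proof}
We prove convexity (Step 1), the two sides of \er{eq:ell} (Steps 2 and 3), and boundedness (Step 4).

\paragraph{Step 1} Only the case $\alpha=2$ needs proof. Here $\tilde g\triangleq\|\cdot\|^2/(2\lambda)-g=t(\frac L2\|\cdot\|^2-f)$ is continuous and midpoint convex, hence convex. Substituting $y=\lambda x+z$ gives
\[
x\cdot y-g(y)-\frac\lambda2\|x\|^2=\tilde g(\lambda x+z)-\frac{\|z\|^2}{2\lambda}.
\]
The right side is convex in $x$ for each $z$. Convexity is preserved by a supremum over $z$ and, by H\"older's inequality, by the logarithmic integral in \er{eq:psidelta}.

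\paragraph{Step 2} Let $p=\xi^\star(x)$. Since $D(x,p)=0$, semiconcavity gives
\[
D(x,p+z)+D(x,p-z)\le\frac{2L}\alpha\|z\|^\alpha+\frac{\|z\|^2}{t}.
\]
For $\nu=\sN(p,rt\delta I)$, it follows that $\bbE_\nu D\le\frac L\alpha(nrt\delta)^{\alpha/2}+\frac{nr\delta}2$. By Jensen's inequality, $\ln\int e^{-D/\delta}\dd y$ is at least the entropy $\frac n2\ln(2\pi e\,rt\delta)$ of $\nu$ minus $\bbE_\nu D/\delta$. With $\kappa\triangleq tL(nt\delta)^{\alpha/2-1}$, this reads
\[
\ell(x)\ge\frac n2(1-r+\ln r)-\frac n\alpha\,\kappa\, r^{\alpha/2}.
\]
The choice $r=(1+\kappa)^{-2/\alpha}\le1$ yields $\ell(x)\ge-\Lambda_\delta$.

\paragraph{Step 3} The entropy of $\sigma_x$ is
\[
-\int\sigma_x\ln\sigma_x=\frac1\delta\,\bbE_{\sigma_x}D+\frac n2\ln(2\pi t\delta)+\ell(x).
\]
A density with covariance $\Sigma$ has entropy at most $\frac12\ln((2\pi e)^n\det\Sigma)$ \cite[Theorem 8.6.5]{CT}. Taking $\Sigma=t\delta\nabla\xi^\delta(x)$ gives the upper bound.

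\paragraph{Step 4} Step 2 and the growth of $g$ imply
\[
\psi(x)-t\delta\Lambda_\delta\le\psi^\delta(x)\le\frac{\|x\|^2}{2a_0}+C+\frac{nt\delta}2\ln\frac1{a_0}.
\]
So the convex functions $\psi^\delta$, $\delta\le1$, are uniformly bounded on compact sets, and hence so are their gradients.
\end{proof}

\begin{lemma}\label{lem:energy}
In the setting of Lemma \ref{lem:basic}, let $\delta>0$ and let $w$ be a weight with support $K$. Suppose $\|\xi^\delta(x)-x\|\le d$ and $\|\xi^\star(x)-x\|\le d$ on $K$. Put
\[
V\triangleq\|w\|_\infty\,|K+\sB(0,d)|,\qquad b\triangleq\frac n2+\frac12\ln\Big(1+\frac{4d^2V}{t\delta}\Big),\qquad H\triangleq\Lambda_\delta+b.
\]
Then $m\geq0$ and
\begin{equation}
\Big(\int E_\delta^2\,w\dd x\Big)^{1/2}\le\sqrt{t\delta(1+mH)}+t\delta H\sqrt{I_w}.
\label{eq:explicit}
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ denote the left side of \er{eq:explicit}. We bound the integral over $\{\ell\ge b\}$ by a change of variables (Step 1), and the integral over $\{\ell<b\}$ by integrating by parts (Step 2).

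\paragraph{Step 1} By \er{eq:ell}, $e^{2\ell}\le e^n\det\nabla\xi^\delta$. Since $\xi^\delta$ is injective,
\[
\int e^{2\ell}w\dd x\le e^n\|w\|_\infty\,|\xi^\delta(K)|\le e^nV.
\]
As $E_\delta\le2d$ on $K$, Markov's inequality gives
\begin{equation}
\int_{\{\ell\ge b\}}E_\delta^2\,w\dd x\le4d^2e^{n-2b}V\le t\delta.
\label{eq:high}
\end{equation}

\paragraph{Step 2} By Lemma \ref{lem:basic}, the distribution $\mu\triangleq\Delta\psi-n\lambda$ is a nonnegative Radon measure, and $\Delta\psi^\delta\ge n\lambda$. By mollification, compactly supported Lipschitz functions may be used as test functions. Testing with $w$ shows
\[
\int w\dd\mu=-\int\xi^\star\cdot\nabla w\dd x-n\lambda=m.
\]
The function $\chi\triangleq\min(\ell,b)+\Lambda_\delta$ is locally Lipschitz and takes values in $[0,H]$. Testing with $\chi w$ shows
\[
\int\nabla(\chi w)\cdot(\xi^\delta-\xi^\star)\dd x=\int\chi w\dd\mu-\int\chi w\,(\Delta\psi^\delta-n\lambda)\dd x\le Hm.
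\]
By \er{eq:derivs}, $\nabla\chi=\mathbf 1_{\{\ell<b\}}(\xi^\delta-\xi^\star)/(t\delta)$ almost everywhere. The product rule and the Cauchy-Schwarz inequality therefore give
\[
\frac1{t\delta}\int_{\{\ell<b\}}E_\delta^2\,w\dd x\le Hm+H\int E_\delta\|\nabla w\|\dd x\le Hm+H\sqrt{I_w}\,X.
\]
Together with \er{eq:high}, this yields $X^2\le t\delta(1+mH)+t\delta H\sqrt{I_w}\,X$, which implies \er{eq:explicit}.
\end{proof}

The next three lemmas build the examples. In all of them the time is $t=1$.

\begin{lemma}\label{lem:narrow}
Let $\alpha\in(0,2)$ and $\eta\in(0,\frac12)$. There is an even continuous function $a\colon\bbR\to\bbR$, tending to $+\infty$ at infinity and Lipschitz if $\alpha=1$, such that $a$ and its Moreau envelope $v$ satisfy:
\begin{itemize}
\item[(i)] $a(s+z)+a(s-z)-2a(s)\le C|z|^\alpha$ for all $s$ and all $|z|\le1$;
\item[(ii)] $\frac12\min(\zeta^2,1)-\eta\le v(\zeta)\le\frac12\zeta^2$ for all $\zeta$, and $\prox{a}(\zeta)\subseteq[-\eta,\eta]$ for $|\zeta|\le1$;
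\item[(iii)] the gap $N_\zeta(s)\triangleq a(s)+\frac12(s-\zeta)^2-v(\zeta)$ obeys $\int e^{-N_\zeta(s)/\delta}\dd s\le C\delta^{1/\alpha}$ for $|\zeta|\le1$ and $\delta>0$.
\end{itemize}
\end{lemma}

\begin{proof}
We define $a$ and check (i) in Step 1, then check (ii) in Step 2 and (iii) in Step 3.

\paragraph{Step 1} For $\alpha\le1$, take $a(s)=|s|^\alpha+|s|$. For $\alpha>1$, put $\varrho\triangleq2^{-1/(\alpha-1)}<\frac12$. Let $\sC\subset[-\eta,\eta]$ be the symmetric Cantor set whose $j$th generation has $2^j$ intervals of length $2\eta\varrho^j$. Let $\gamma\colon\bbR\to[-1,1]$ be its odd Cantor function, which rises by $2^{1-j}$ across each of these intervals. It is H\"older with exponent $\ln2/\ln(1/\varrho)=\alpha-1$. Take
\[
a(s)=\int_0^s\gamma+\dist(s,\sC)^\alpha+\tfrac12(|s|-\eta)_+^2-\tfrac12s^2.
\]
Concavity and subadditivity of $r\mapsto r^{\alpha/2}$ give
\[
|s+z|^\alpha+|s-z|^\alpha\le2(s^2+z^2)^{\alpha/2}\le2|s|^\alpha+2|z|^\alpha.
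\]
An upper bound on second differences passes to pointwise minima, so it holds for $\dist(\cdot,\sC)^\alpha$. The integral term has an $(\alpha-1)$-H\"older derivative, and the last two terms sum to a concave function. When $\alpha\le1$, the term $|s|$ contributes at most $2|z|\le2|z|^\alpha$. Thus (i) holds in both cases.

\paragraph{Step 2} In both cases $A(s)\triangleq a(s)+\frac12s^2$ is even, has a zero, and is at least $(|s|-\eta)_++\frac12(|s|-\eta)_+^2$. Hence
\[
0\le\tfrac12\zeta^2-v(\zeta)=\max_s\,[\zeta s-A(s)]\le\eta|\zeta|+\tfrac12(|\zeta|-1)_+^2.
\]
This gives the bounds on $v$, and shows that $a\ge v$ tends to infinity. Now let $|\zeta|\le1$. If $\alpha\le1$, then $N_\zeta(s)\ge|s|^\alpha$, which finishes (ii) and proves (iii). If $\alpha>1$, choose $s_0\in\sC$ with $\gamma(s_0)=\zeta$. Then $s_0$ minimizes $A(s)-\zeta s$, and
\begin{equation}
N_\zeta(s)\ge M(s)+\dist(s,\sC)^\alpha,\qquad\text{where } M(s)\triangleq\int_{s_0}^s(\gamma-\zeta)\ge0.
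\label{eq:gap}
\end{equation}
So the proximal lies in $\sC$, and (ii) holds.

\paragraph{Step 3} Let $\alpha>1$. By the layer cake formula, it suffices to show $|\{N_\zeta\le r\}|\le Cr^{1/\alpha}$ for all $r>0$. For $r\ge2\eta$ this is immediate from \er{eq:gap}. Otherwise, let $j$ be the largest integer with $r<2\eta\varrho^{j\alpha}$, so that $\varrho^j\le Cr^{1/\alpha}$.

By symmetry, the mean of $\gamma$ over an interval of generation $j$ is the average of its two endpoint values. If $s_0$ is not interior to that interval, then $M$ changes across it by at least $2\eta\varrho^j2^{-j}=2\eta\varrho^{j\alpha}>r$. Since $M$ is convex, $\{M\le r\}$ is an interval. It contains at most one interval of generation $j$, and so meets at most three. By \er{eq:gap}, each point of $\{N_\zeta\le r\}$ is within $r^{1/\alpha}$ of one of these three intervals or of an endpoint of $\{M\le r\}$. Therefore $|\{N_\zeta\le r\}|\le6\eta\varrho^j+10r^{1/\alpha}\le Cr^{1/\alpha}$.
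\end{proof}

\begin{lemma}\label{lem:checker}
Let $\alpha\in(0,2)$ and $\varepsilon\in(0,\frac18)$. There is a $2\bbZ^n$-periodic function $F$, which is $(\alpha,L_0)$-semiconcave for some $L_0$ and Lipschitz if $\alpha=1$, with the following property. For all small $\delta$, its error satisfies $E_\delta\ge1-3\varepsilon$ on at least a fraction
\[
\frac{(1-2\varepsilon)^{n-1}(1-\varepsilon)}{1+\varepsilon}\;n\,c_\alpha\,\delta\ln\frac1\delta
\]
of each period cell.
\end{lemma}

\begin{proof}
We construct $F$ (Step 1) and locate a layer next to each shock (Step 2). For inputs in the layer, we bound the mass outside the wide well from above (Step 3) and the mass inside it from below (Step 4). Comparing the two finishes the proof (Step 5).

\paragraph{Step 1} Take $a$ from Lemma \ref{lem:narrow} with $\eta\triangleq\varepsilon/(4n)$. Call $k\in\bbZ^n$ even or odd according to the parity of $\sum_ik_i$, and set
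\[
f_k(y)\triangleq\sum_{i=1}^na(y_i-k_i)\quad(k\text{ even}),\qquad f_k(y)\triangleq\frac{\|y-k\|^2}{2\eta}\quad(k\text{ odd}).
\]
Let $u_k$ be the Moreau envelope of $f_k$. The function $s^2/(2\eta)$ has envelope $\zeta^2/(2+2\eta)$ and proximal $\eta\zeta/(1+\eta)$, so it also satisfies (i) and (ii) of Lemma \ref{lem:narrow}.

Put $\overline F\triangleq\min_kf_k$, which is locally a finite minimum. Define $\underline F$ by requiring $\underline F+\frac12\|\cdot\|^2$ to be the convex envelope of $\overline F+\frac12\|\cdot\|^2$. With $S$ the union of the closed balls $\sB(k,\varepsilon)$ over odd $k$, define
\[
F\triangleq\min\big(\overline F,\ \underline F+\dist(\cdot,S)^2\big).
\]
Translation by a period changes $\overline F+\frac12\|\cdot\|^2$ by an affine function, so $\underline F$ is periodic too. Thus $F$ is continuous and periodic. If $\alpha=1$, it is locally Lipschitz and hence Lipschitz.

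The $f_k$ and $\dist(\cdot,S)^2$ have second differences at most $C\|z\|^\alpha$ for $\|z\|\le1$, with a common $C$. This property is preserved by minima, by sums, and by adding quadratics. It is also preserved by convex envelopes: shift all points of a nearly optimal convex combination by $\pm z$. So it holds for $F$, and it extends to all $z$ because $F$ is bounded.

Finally, $\underline F\le F\le\overline F$, and a function has the same conjugate as its convex envelope. All three functions therefore have the Moreau envelope $u=\min_ku_k$.

\paragraph{Step 2} By symmetry it suffices to study the lattice edge from $0$ to $e_1$, to which we attach the box
\[
Q\triangleq\big[\tfrac12-\tfrac\varepsilon2,\tfrac12+\tfrac\varepsilon2\big]\times\big[-\tfrac12+\varepsilon,\tfrac12-\varepsilon\big]^{n-1}.
\]
Boxes of distinct edges are disjoint, and there are $n$ of them per unit volume.

Let $x\in Q$ and $k\notin\{0,e_1\}$, and consider the sum $\frac12\sum_i\min((x_i-k_i)^2,1)$. Replacing a nonzero $k_i$ with $i\ge2$ by $0$ lowers it by at least $\varepsilon$. Replacing $k_1\notin\{0,1\}$ by the integer nearest $x_1$ lowers it by at least $\frac38$. By Lemma \ref{lem:narrow}(ii),
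\begin{equation}
u_k(x)\ge\min(u_0(x),u_{e_1}(x))+\varepsilon-n\eta>u(x).
\label{eq:inactive}
\end{equation}
By the same property, the proximals of $f_0$ and $f_{e_1}$ at $x$ lie within $\varepsilon/4$ of $0$ and $e_1$, respectively. Also $\tau\triangleq u_{e_1}-u_0$ is within $\varepsilon/4$ of $\frac12-x_1$ on $Q$. Moreover, $\tau$ is $(1+2\eta)$-Lipschitz in $x_1$. Indeed, for each one-dimensional envelope $v$, the function $\frac12\zeta^2-v(\zeta)$ is on $[-1,1]$ a maximum of affine functions with slopes in $[-\eta,\eta]$.

Along every segment crossing $Q$ in direction $e_1$, the function $\tau$ thus takes all values in $[0,\varepsilon/4]$. For small $\delta$, the layer
\[
Q_\delta\triangleq\{x\in Q:0<\tau(x)<\tau_\delta\},\qquad\text{where }\tau_\delta\triangleq(1-\varepsilon)\,c_\alpha\,\delta\ln(1/\delta),
\]
consequently has volume at least $(1-2\varepsilon)^{n-1}\tau_\delta/(1+\varepsilon)$.

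\paragraph{Step 3} Let $D$, $D_k$, and $\underline D$ be obtained by adding $\frac12\|y-x\|^2-u(x)$ to $F(y)$, $f_k(y)$, and $\underline F(y)$, respectively. They are nonnegative, and $D=\min(D_0,D')$, where
\[
D'\triangleq\min\Big(\min_{k\ne0}D_k,\ \underline D+\dist(y,S)^2\Big).
\]
We claim that, for $x\in Q$, all zeros of $D'(x,\cdot)$ lie in $\sB(e_1,\varepsilon)$. For the terms $D_k$ this follows from Step 2. Next, $\underline D(x,\cdot)$ is the convex envelope of $\min_kD_k(x,\cdot)$, which is continuous, nonnegative, and superlinear. Its zero set is therefore the convex hull of the zero set of that minimum. By Step 2, this hull lies within $\varepsilon/4$ of the segment $[0,e_1]$, so it meets $S$ only in $\sB(e_1,\varepsilon)$. This proves the claim.

Both $D'$ and $D_0$ are continuous and at least $\frac12\|y-x\|^2-C$. By compactness, $D'\ge c_0(1+\|y\|)$ whenever $x\in Q$ and $\|y-e_1\|\ge2\varepsilon$. The same bound holds for $D_0$ when $\|y\|$ is large. These terms contribute exponentially small amounts to the integral below. For the remaining term, use $D_0(x,y)\ge\sum_iN_{x_i}(y_i)$ and Lemma \ref{lem:narrow}(iii). We obtain
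\begin{equation}
\int_{\{\|y-e_1\|\ge2\varepsilon\}}\|y-e_1\|\,e^{-D(x,y)/\delta}\dd y\le C\delta^{n/\alpha},\quad\text{for all }x\in Q,\ \delta\le1.
\label{eq:outside}
\end{equation}

\paragraph{Step 4} Let $x\in Q_\delta$, let $p\in\prox{f_0}(x)$, and let $p'=\prox{f_{e_1}}(x)$. Since $u(x)=u_0(x)$, we have $\underline D(x,p)=D(x,p)=0$. In particular, $p\in\prox{F}(x)$. For $y\in\sB(p',\sqrt\delta)$,
\[
\underline D(x,y)\le D_{e_1}(x,y)=\tau(x)+\tfrac12(1+1/\eta)\|y-p'\|^2\le\tau_\delta+\delta/\eta.
\]
By convexity, the bound $\underline D\le\tau_\delta+\delta/\eta$ extends to
\[
Y\triangleq\big\{(1-s)y+sp:\ y\in\sB(p',\sqrt\delta),\ 0\le s\le\varepsilon/4\big\}.
\]
Note that $\frac12\le\|p-p'\|\le2$. If $\sqrt\delta\le\varepsilon/4$, then $Y\subseteq\sB(e_1,\varepsilon)\subseteq S$, so $D=\underline D$ on $Y$. Also $Y$ contains a cylinder of radius $\sqrt\delta/2$ and length $\varepsilon/8$. Hence
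\begin{equation}
\int e^{-D(x,y)/\delta}\dd y\ge c_1\delta^{(n-1)/2}e^{-\tau_\delta/\delta}=c_1\delta^{n/\alpha-\varepsilon c_\alpha}.
\label{eq:inside}
\end{equation}

\paragraph{Step 5} By \er{eq:outside} and \er{eq:inside}, $\|\xi^\delta(x)-e_1\|\le2\varepsilon+C\delta^{\varepsilon c_\alpha}$ on $Q_\delta$. For almost every $x\in Q_\delta$ the proximal is unique, so $\|\xi^\star(x)\|=\|p\|\le\varepsilon/4$. Thus $E_\delta\ge1-3\varepsilon$ almost everywhere on $Q_\delta$ for small $\delta$. The volume bound and box count of Step 2 give the stated fraction.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $L_0>1$, $J\triangleq L_0/(1+L_0)$, and $\varepsilon\in(0,\frac18)$. There is a $1$-periodic $L_0$-smooth function $F\colon\bbR\to\bbR$ such that, for all small $\delta$, its error satisfies $E_\delta\ge J-3\varepsilon$ on an interval of length $\zeta_\delta\triangleq\frac{1-\varepsilon}{2J}\,\delta\ln\frac1\delta$.
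\end{lemma}

\begin{proof}
We construct $F$ (Step 1) and compare the masses of its two wells (Step 2).

\paragraph{Step 1} Let $g_0\in C^{1,1}(\bbR)$ satisfy $g_0(0)=g_0'(0)=0$, with $g_0''=0$ on $[-\frac J2,\frac J2]+\bbZ$ and $g_0''=1+L_0$ elsewhere. Since $(1-J)(1+L_0)=1$, the function $g_0'(y)-y$ is $1$-periodic. It is also odd, so $g_0(y)-\frac12y^2$ is $1$-periodic.

Let $\omega$ be the $1$-periodic function equal to $\kappa_0(y+\frac J2)^2(\frac J2-\varepsilon-y)^2$ on $[-\frac J2,\frac J2-\varepsilon]$ and to zero on the rest of the period. Choose $\kappa_0>0$ so small that $|\omega''|\le L_0-1$. Put $g\triangleq g_0+\omega$ and $F(y)\triangleq g(y)-\frac12y^2$. Then $F\in C^{1,1}$ and $|F''|\le L_0$ almost everywhere.

\paragraph{Step 2} Let $x=-\zeta$ with $0<\zeta<\zeta_\delta$. The unique minimizer of $g(y)+\zeta y$ is $\xi^\star(x)=-\frac J2-(1-J)\zeta$, and
\[
D(x,y)=g(y)+\zeta\big(y+\tfrac J2\big)+\tfrac12(1-J)\zeta^2.
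\]
On $[\frac J2-\varepsilon,\frac J2]$ we have $g=0$ and $D\le J\zeta_\delta+\zeta_\delta^2$. Since $\zeta_\delta^2=o(\delta)$, this gives $\int e^{-D/\delta}\dd y\ge c_1\delta^{(1-\varepsilon)/2}$.

The only other zero of $g$ is $-\frac J2$, and $g$ grows quadratically both there and at infinity. So $g(y)\ge2c_0(y+\frac J2)^2$ on $\{|y-\frac J2|\ge2\varepsilon\}$. On that set $D\ge c_0(y+\frac J2)^2-C\zeta_\delta^2$, so the integral of $|y-\frac J2|e^{-D/\delta}$ over it is $O(\sqrt\delta)$. Thus $|\xi^\delta(x)-\frac J2|\le2\varepsilon+C\delta^{\varepsilon/2}$, whereas $\xi^\star(x)\le-\frac J2$.
\end{proof}

\noindent We now return to the main theorem.

\medskip
\noindent\textbf{Theorem \ref{thm:main}} (Sharp Proximal Approximation). {\itshape\mainresult}

\begin{proof}
Part (a) follows from the explicit bound (Step 1), and part (b) from rescaling the examples (Step 2).

\paragraph{Step 1} By Lemma \ref{lem:basic}, one value of $d$ works in Lemma \ref{lem:energy} for all $\delta\le1$. Then
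\[
H=\Big(\frac n\alpha-\frac n2\Big)\ln\frac1\delta+\frac12\ln\frac1\delta+O(1)=c_\alpha\ln\frac1\delta+O(1).
\]
Square \er{eq:explicit}. The terms involving $I_w$ are $O((\delta\ln\frac1\delta)^{3/2})=o(\delta)$, which proves (a).

\paragraph{Step 2} If $\alpha<2$, take $F$ from Lemma \ref{lem:checker}. If $\alpha=2$, apply Lemma \ref{lem:smooth} with $L_0=tL$, so that $J=1-\lambda$, and let $F$ be the sum of $n$ copies of that function, one in each coordinate. This sum is $L_0$-smooth, and its squared error is the sum of the one-dimensional squared errors. In either case, if the parameter in the lemma is small enough, the average of $E_\delta^2$ over a period cell is at least
\begin{equation}
\big(c_\alpha n(1-\lambda)-\tfrac\varepsilon2\big)\,\delta\ln\tfrac1\delta,\quad\text{for all small }\delta.
\label{eq:cell}
\end{equation}
For $h>0$, set $f(y)\triangleq(h^2/t)F(y/h)$. A change of variables relates the error of $f$ at time $t$ to that of $F$ at time $1$:
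\begin{equation}
E^f_\delta(x)=h\,E^F_{t\delta/h^2}(x/h).
\label{eq:scale}
\end{equation}
The semiconcavity constant is multiplied by $h^{2-\alpha}/t$, the Lipschitz constant by $h/t$, and the smoothness constant by $1/t$. So $f$ has the required regularity for small $h$. Since $F$ is bounded, $\|\xi^\star(x)-x\|\le Ch$, and \er{eq:m} gives $m=n(1-\lambda)+O(h)$.

By \er{eq:cell} and \er{eq:scale}, for fixed $h$ the cell average of $(E^f_\delta)^2$ is at least $(c_\alpha n(1-\lambda)-\frac\varepsilon2-o(1))\,t\delta\ln\frac1\delta$. The integral $\int(E_\delta^f)^2w\dd x$ is at least this average times the lower Riemann sum of $w$ over the period cells. That sum tends to $1$ as $h\to0$, so fixing a small $h$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
We derive \er{eq:point} from the entropy bound (Step 1) and then estimate the set where $\theta$ is small (Step 2).

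\paragraph{Step 1} Suppose $\theta=\theta(x)>0$, which forces the proximal to be unique. Put
\[
r\triangleq\frac{\theta}{nt\delta}\,\bbE_{y\sim\sigma_x}\|y-\xi^\star(x)\|^2.
\]
Then $\bbE_{\sigma_x}D\ge nr\delta/2$. By \er{eq:derivs}, the trace of $\nabla\xi^\delta(x)$ is at most $nr/\theta$, so its determinant is at most $(r/\theta)^n$. Inserting both bounds into \er{eq:ell} gives
\[
r\le\frac{2\Lambda_\delta}n+1+\ln\frac r\theta\le\frac{2\Lambda_\delta}{n}+\frac r2+\ln\frac2\theta.
\]
Jensen's inequality gives $E_\delta(x)^2\le nt\delta r/\theta$, and \er{eq:point} follows.

\paragraph{Step 2} Let $s\in(0,1)$ be such that $T\triangleq t/(1-s)$ is admissible. Let $d$ bound $\|p-z\|$ over $z\in\sB(0,R)$ and $p\in\prox{Tf}(z)$. By admissibility of $t$, one $d$ works for all small $s$. For each $z$ with $\|z\|\le R-sd$, choose such a $p$ and set $x\triangleq(1-s)z+sp\in\sB(0,R)$. Up to a term independent of $y$,
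\[
\phi_x(y)=\Big[f(y)+\frac{\|y-z\|^2}{2T}\Big]+\frac{s}{2t}\|y-p\|^2.
\]
The bracket is minimized at $p$, so $\theta(x)\ge s$.

For two such points, monotonicity of $\prox{Tf}$ gives $\|x-x'\|\ge(1-s)\|z-z'\|$. Hence $\sB(0,R-sd)$ is the image of a subset of the closed set $\{\theta\ge s\}\cap\sB(0,R)$ under a $(1-s)^{-1}$-Lipschitz map. That closed set therefore fills at least a fraction
\[
(1-s)^n(1-sd/R)_+^n\ge1-ns(1+d/R)
\]
of $\sB(0,R)$. Letting $s\to0$ shows $\theta>0$ almost everywhere. If $f$ is $G$-Lipschitz and $s\le\frac12$, we may take $d=TG\le2tG$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:worst}]
We treat $q\ge2$ for both classes (Step 1), and then $q<2$ for $\sF_2$ (Step 2) and for $\sF_1$ (Step 3). For $\sF_1$, set $G=L$.

\paragraph{Step 1} For $G$-Lipschitz $f$, both $u$ and $u^\delta$ are $G$-Lipschitz, so Lemma \ref{lem:energy} applies with $d=tG$. Choose a weight with $w\ge(1-\varepsilon)/|\sB(0,1)|$ on $\sB(0,1)$, and apply \er{eq:explicit} to the weights $R^{-n}w(\cdot/R)$. As $R\to\infty$, the corresponding $I_w$ tends to $0$, $m$ tends to $n(1-\lambda)$, and $V$ stays bounded. Thus
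\[
(1-\varepsilon)\,\sE_2(f,\delta)^2\le c_\alpha n(1-\lambda)\,t\delta\ln\tfrac1\delta+C\delta,\quad\text{for all }\delta\le1,
\]
with $C$ independent of $f$. For periodic $f$, $\sE_q^q$ is the average of $E_\delta^q$ over a period cell, so the examples in the proof of Theorem \ref{thm:main}(b) match this bound. Since $c_\alpha$ equals $\frac{n+1}2$ for $\alpha=1$ and $\frac12$ for $\alpha=2$, we obtain \er{eq:exact}.

For $q>2$, the upper bound follows from $E_\delta^q\le(2tG)^{q-2}E_\delta^2$. The same examples give the lower bound, because their error exceeds a fixed constant on a fraction of order $\delta\ln\frac1\delta$ of each cell.

\paragraph{Step 2} For $\alpha=2$, the number $\Lambda_\delta$ does not depend on $\delta$. Splitting into the sets $\{2^{-j}<\theta\le2^{1-j}\}$ and using Theorem \ref{thm:point} gives
\[
\sE_q(f,\delta)^q\le C\delta^{q/2}\sum_{j\ge1}2^{-j}(j2^j)^{q/2}.
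\]
The series converges for $q<2$. For the lower bound, take the smooth $F$ used in \er{eq:scale}, and fix $\delta_0$ for which $E^F_{\delta_0}$ is positive on a set of positive measure. With $h=\sqrt{t\delta/\delta_0}$, the rescaled function lies in $\sF_2$ for small $\delta$, and $\sE_q(f,\delta)$ is a fixed positive multiple of $h$.

\paragraph{Step 3} The upper bound for $\sF_1$ follows from $\sE_q\le\sE_2$. For the lower bound we use a function of one coordinate, so assume $n=1$. Let
\[
h^2\triangleq\frac{t\delta}{18}\ln\frac1\delta,\qquad S\triangleq\big(\{0\}\cup[2h,3h]\big)+8h\bbZ,\qquad f\triangleq L\dist(\cdot,S),
\]
with $\delta$ so small that $h\le tL$. Fix $x\in[0,h/2]$. The minimum over $y$ of $L|y-s|+(y-x)^2/(2t)$ strictly increases with $|x-s|$, and it is attained only at $y=s$ when $|x-s|\le tL$. Hence $\xi^\star(x)=0$.

Now consider $\int(y-h)e^{-\phi_x(y)/\delta}\dd y$. The interval $[2h,3h]$ contributes at least $h^2e^{-9h^2/(2t\delta)}=h^2\delta^{1/4}$. On $[-4h,h]$ we have $f(y)\ge L|y|/4$, so this interval contributes at least $-40h\delta/L$. On $(-\infty,-4h)$ we have $\phi_x(y)\ge y^2/(2t)$ and $|y-h|\le2|y|$, so this ray contributes at least $-2t\delta^{13/9}$. The rest is nonnegative.

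The total is positive for small $\delta$, which means $\xi^\delta(x)\ge h$. Thus $E_\delta\ge h$ on one sixteenth of each period, and $\sE_q(f,\delta)\ge h/16$.
\end{proof}

\end{document}
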